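\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Frank-Wolfe from the Vertex Alone: Optimal Dependence on the Dimension for Convex Optimization over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Simplex Linear Minimization Oracle of Wang, Qi and Zhang reads a gradient only through the index of its smallest entry. As a consequence, their refined Simplex Frank-Wolfe method can minimize a function with condition number $\kappa$ over the unit simplex in $\R^n$ from $O(n^2\kappa\log(1/\epsilon))$ such indices and no other information. We ask how many indices are really needed. For every fixed $\kappa\ge2$ and all $\epsilon\le 1/n$, the answer is $\Theta(n\log(1/\epsilon))$. We give a method that uses $O(n\kappa^2\log(2\kappa)\log(1/\epsilon))$ indices, and a matching lower bound for all randomized methods. For ill-conditioned problems we give a deterministic method that uses $O(n^{5/3}\kappa\log^3n\log(1/\epsilon))$ indices. It rests on a procedure that finds an approximate active set without observing any multiplier. Finally, we prove that a polynomial dependence on $\kappa$ is unavoidable, even when the dimension is polylogarithmic in $\kappa$. Cutting-plane methods therefore have no counterpart in this model.

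{\bf keywords:} Frank-Wolfe algorithm, simplex ball, linear convergence, oracle complexity, ordinal feedback
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{P}
\min\ f(x)\qquad\mbox{s.t.}\quad x\in S_n:=\Big\{x\in\R^n \ \Big|\ x\ge0,\ \sum_i x_i=1\Big\},
\end{equation}
where $f$ is smooth and strongly convex with condition number $\kappa$. The Frank-Wolfe (FW) method \cite{FW} moves from $x$ toward the vertex $e_{i(x)}$, where
\begin{equation}\label{oracle}
i(x):=\mbox{the least index $i$ that minimizes }\partial_if(x).
\end{equation}
With the step size $2/(k+1)$ it consults nothing else about $f$. It can thus be run when a server transmits one index per round, or when a client who is shown a budget allocation only says which item most deserves an increase. Its convergence is sublinear, and the usual remedies look at more of the gradient.

The Simplex Frank-Wolfe framework of Wang, Qi and Zhang \cite{WQZ} is an exception, although it is not presented in this light. Its subproblems are posed over \emph{simplex balls}, which are scaled and translated copies of $S_n$. The same index $i(x)$ solves the linear subproblem over every one of them. Take their refined method rSFW with the simple step size, and omit the optional early exit from its inner loop. It then uses only \eqref{oracle}, and their analysis shows that $O(n^2\kappa\log(1/\epsilon))$ indices suffice wherever the minimizer lies. This raises the question studied here:
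\begin{center}
\emph{How many FW vertices must one see in order to solve \eqref{P}?}
\end{center}

\subsection{Related Work}

The away-step method \cite{LJ} and the local oracle of Garber and Hazan \cite{GH} solve \eqref{P} in $O(n\kappa\log(1/\epsilon))$ iterations. Both locate \emph{large} partial derivatives, which tell them where to remove mass. So do the decomposition-invariant methods \cite{GM,G26}. The recent method of Halbey, Welzel and Pokutta \cite{HWP} needs no conditioning, but it uses full subgradients and auxiliary linear objectives. To our knowledge, the bound inherited from \cite{WQZ} is the best one available when only \eqref{oracle} is observed.

The extra factor $n$ in that bound has a geometric source. If one partial derivative is large and the others are nearly equal, the oracle keeps naming the others. A simplex ball drawn symmetrically around the iterate then spends only a fraction $1/n$ of its mass on the coordinate that matters.

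As for lower bounds, the classical one for FW-type methods \cite{J,Lan} does not exceed $n$ calls. Counting bits, as Tsitsiklis and Luo \cite{TL} do, gives $\Omega(n\log(1/\epsilon)/\log n)$ indices for small $\epsilon$. Lower bounds for first-order methods cannot exceed $O(n\log(\kappa/\epsilon))$, since cutting planes attain this with full gradients \cite{NY}. Jamieson, Nowak and Recht \cite{JNR} study another ordinal oracle, which compares function values. That oracle supports a line search in any direction, whereas \eqref{oracle} does not let us choose which two partial derivatives are compared.

\subsection{Draining and Zooming: New Bounds}

Table~\ref{tab} lists our results. In both new methods the iterate sits off-center in its simplex ball, so that the mass is taken from coordinates that need to decrease.

\begin{table}[h]
\centering\small
\caption{Number of indices \eqref{oracle} needed to come within distance $\epsilon$ of the minimizer.}\label{tab}
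\begin{tabular}{lll}\toprule
Method or regime & Bound & Source\\\midrule
rSFW & $O(n^2\kappa\log(1/\epsilon))$ & \cite{WQZ}\\
Draining FW (randomized) & $O(n\kappa^2\log(2\kappa)\log(1/\epsilon))$ & Thm.~\ref{T:DFW}\\
Zooming FW (deterministic) & $O(n^{5/3}\kappa\log^3n\log(1/\epsilon))$ & Thm.~\ref{T:ZFW}\\
any method, $\kappa\ge2$, $\epsilon\le1/n$ & $\Omega(n\log(1/\epsilon))$ & Thm.~\ref{T:dim}\\
any method, some $n\le\log^8\kappa$, $\epsilon=1/\kappa$ & $\kappa^{\Omega(1)}$ & Thm.~\ref{T:cond}\\\bottomrule
\end{tabular}
\end{table}

Our first contribution, Draining FW, frees the mass of one random coordinate and lets FW redistribute it. Strong convexity turns the observed displacement into a certificate of descent. The outer analysis follows randomized coordinate descent \cite{Nes}.

Our second contribution, Zooming FW, learns a radius for each coordinate by doubling the radii of active constraints, as in Clarkson's reweighting \cite{Cl}. The difficulty is that an inexact solution does not reveal which constraints are active. Lemma~\ref{L:zoom} overcomes this by repeatedly halving the ball. Its geometric sequence of subproblems is in the spirit of recursive regularization \cite{AZ}.

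Our third contribution is the pair of lower bounds. The first uses perturbations supported on nested balls, a device also used for function-value oracles in \cite{Dorn}. The second builds a tree of copies of Nemirovski's function \cite{Nem} and analyzes it by the random-direction argument familiar from \cite{WS}. Blanchard \cite{B} uses layers whose costs multiply to obtain bounds under memory constraints. Here memory is unlimited, and the layers have to be realized by the exact gradient of a single convex function.

\subsection{Organization}

Section~\ref{S:back} fixes the model. Sections~\ref{S:DFW} and~\ref{S:ZFW} develop the two methods. Section~\ref{S:low} presents the lower bounds, whose proofs are given in the Appendix. Section~\ref{S:con} records what remains open.

\section{Notation and Background}\label{S:back}

\subsection{Notation}

Throughout, $n\ge2$, $0<\epsilon\le1/2$, $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The all-ones vector is $\one$. Vector inequalities and the positive part $x_+$ are taken entrywise, and $x_U$ is the restriction of $x$ to $U\subseteq[n]$. We write $x^*$ for the solution of \eqref{P} and $h(x):=f(x)-f(x^*)$.

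\subsection{Smoothness, Strong Convexity and Vertex Methods}

Multiplying $f$ by a positive constant does not affect \eqref{oracle}. We may therefore normalize the strong convexity constant to one and assume that
\begin{equation}\label{sc}
\tfrac12\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\kappa2\|y-x\|^2\qquad\forall\,x,y\in S_n.
\end{equation}

\begin{definition}[Vertex method]
A vertex method is given $n$, $\kappa$ and $\epsilon$. It queries points $x\in S_n$, adaptively and possibly at random, receives $i(x)$ for each, and outputs $\hat x\in S_n$. We let $Q(n,\kappa,\epsilon)$ be the least query budget with which some vertex method achieves $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$, for every differentiable $f$ satisfying \eqref{sc}.
\end{definition}

\subsection{FW over a Simplex Ball}

It is convenient to describe a simplex ball inside $S_n$ by its lower bounds. For $\ell\ge0$ with \emph{mass} $m:=1-\sum_i\ell_i\ge0$, put
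\[
S[\ell]:=\{y\in S_n\mid y\ge\ell\}=\ell+mS_n .
\]
In the notation of \cite{WQZ} this is $S(\ell+\frac mn\one,\frac mn)$. Let $V(\ell)$ and $z[\ell]$ be the minimum and the minimizer of $f$ on $S[\ell]$. Optimality and \eqref{sc} give
\begin{equation}\label{growth}
\|y-z[\ell]\|^2\le2\big(f(y)-V(\ell)\big)\qquad\forall\,y\in S[\ell].
\end{equation}

\begin{algorithm}[H]\small
\caption{$\FW(\ell,\delta)$}\label{A:FW}
\begin{algorithmic}[1]
\REQUIRE lower bounds $\ell$ of mass $m$, tolerance $\delta>0$.
\STATE $y\gets\ell+\frac mn\one$, \ $J\gets\lceil4\kappa m^2/\delta\rceil$.
\STATE For $k=1,\dots,J$: \ $y\gets y+\frac2{k+1}\,(\ell+me_{i(y)}-y)$.
\ENSURE $y$.
\end{algorithmic}
\end{algorithm}

On a set of diameter $D$, the error after $J$ steps of FW is at most $2\kappa D^2/(J+1)$ \cite[Thm.~1]{J}. Here $D=\sqrt2\,m$, so Alg.~\ref{A:FW} returns $y\in S[\ell]$ with
\begin{equation}\label{fw}
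f(y)\le V(\ell)+\delta\qquad\mbox{after }\lceil4\kappa m^2/\delta\rceil\mbox{ queries.}
\end{equation}
Our methods access $f$ only through Alg.~\ref{A:FW}.

\section{Draining FW Method}\label{S:DFW}

\subsection{Draining One Coordinate}

The ball $S[x-me_j]$ allows a mass of at most $m$ to leave coordinate $j$ and go anywhere else. The largest decrease obtainable in this way is
\[
\Gamma_j(x):=f(x)-V(x-x_je_j).
\]

\begin{lemma}\label{L:sum}
For every $x\in S_n$ we have $\sum_j\Gamma_j(x)\ge h(x)/(2\kappa)$.
\end{lemma}
\begin{proof}
Let $i=i(x)$, $r=\nabla f(x)-\partial_if(x)\one\ge0$, $\Delta=(x-x^*)_+\le x$ and $t=1/(2\kappa)$. The point $x+t\Delta_j(e_i-e_j)$ lies in $S[x-x_je_j]$. Hence $\Gamma_j(x)\ge tr_j\Delta_j-\kappa t^2\Delta_j^2$ by \eqref{sc}. Moreover,
\[
\langle r,\Delta\rangle\ge\langle r,x-x^*\rangle=\langle\nabla f(x),x-x^*\rangle\ge h(x)+\tfrac12\|\Delta\|^2 .
\]
Summing over $j$ and using $\kappa t=1/2$ proves the claim.
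\end{proof}

The next routine collects a constant share of $\Gamma_j(x)$, up to a small additive loss, without evaluating $f$.

\begin{algorithm}[H]\small
\caption{$\mathrm{Drain}(x,j,d)$}\label{A:drain}
\begin{algorithmic}[1]
\REQUIRE $x\in S_n$, coordinate $j$, initial mass $d>0$.
\STATE $x^+\gets x$. If $x_j=0$, stop.
\FOR{$a=0,1,\dots$}
\STATE (Trial) $m\gets\min\{2^ad,x_j\}$, \ $y\gets\FW(x-me_j,\,m^2/200)$.
\STATE If $x_j-y_j<m/2$, reject the trial and stop.
\STATE Accept the trial: $x^+\gets y$. If $m=x_j$, stop.
\ENDFOR
\ENSURE $x^+$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L:drain}
Each trial makes $\lceil800\kappa\rceil$ queries. The decrease $G:=f(x)-f(x^+)$ and the number $b$ of trials satisfy
\[
G\ge\tfrac13\big(\Gamma_j(x)-\kappa d^2\big)_+\qquad\mbox{and}\qquad 4^b\le4+250\,G/d^2 .
\]
\end{lemma}
\begin{proof}
The query count is \eqref{fw}, and the case $x_j=0$ is trivial. The function $\phi(m):=f(x)-V(x-me_j)$ is concave and nondecreasing on $[0,x_j]$, with $\phi(0)=0$ and $\phi(x_j)=\Gamma_j(x)$. Consider a trial and let $z=z[x-me_j]$. By \eqref{growth}, $\|y-z\|\le m/10$.

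If the trial is accepted, then $x_j-z_j\ge0.4m$. So $\phi(m)\ge0.08m^2$ by \eqref{growth}, and
\begin{equation}\label{acc}
f(x)-f(y)\ge\phi(m)-m^2/200\ge\tfrac{15}{16}\phi(m)\ge0.075\,m^2 .
\end{equation}

If it is rejected, then $x_j-z_j<0.6m$, so the lower bound on coordinate $j$ is inactive at $z$. By convexity $\phi(m)=\Gamma_j(x)$. In addition $z+t(z-x)$ is feasible for small $t>0$, whence $\langle\nabla f(z),x-z\rangle\le0$ and
\begin{equation}\label{rej}
\Gamma_j(x)=f(x)-f(z)\le\tfrac\kappa2\|x-z\|^2\le\kappa m^2 .
\end{equation}

If the first trial is rejected, then $G=0$ and \eqref{rej} gives the first inequality. Otherwise let $m$ be the last accepted mass. Either $m=x_j$, or a mass of at most $2m$ was rejected. In both cases concavity yields $\phi(m)\ge\Gamma_j(x)/2$, and \eqref{acc} gives $G\ge\Gamma_j(x)/3$. Finally, if $b\ge2$ then $m\ge2^{b-2}d$, and the second inequality follows from \eqref{acc}.
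\end{proof}

\subsection{DFW: Draining Frank-Wolfe Method}

\begin{algorithm}[H]\small
\caption{Draining Frank-Wolfe Method: DFW}\label{A:DFW}
\begin{algorithmic}[1]
\STATE $x^0\gets\FW(0,1)$.
\FOR{$k=0,1,\dots$}
\STATE $E_k\gets\big(1-\frac1{12n\kappa}\big)^k$, \ $d_k\gets\sqrt{E_k/(4n\kappa^2)}$.
\STATE Draw $j$ uniformly from $[n]$ and set $x^{k+1}\gets\mathrm{Drain}(x^k,j,d_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:DFW}
The iterates of Alg.~\ref{A:DFW} satisfy $\E\,h(x^k)\le E_k$. For $K\ge12n\kappa$, the first $K$ iterations make $O(K\kappa\log(2\kappa))$ queries in expectation. Consequently,
\[
Q(n,\kappa,\epsilon)=O\big(n\kappa^2\log(2\kappa)\log(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Let $H_k=\E\,h(x^k)$, so that $H_0\le1$. Lemmas~\ref{L:sum} and~\ref{L:drain} give
\[
H_{k+1}\le\Big(1-\frac1{6n\kappa}\Big)H_k+\frac{\kappa d_k^2}3=\Big(1-\frac1{6n\kappa}\Big)H_k+\frac{E_k}{12n\kappa}.
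\]
Hence $H_k\le E_k$ by induction. Summation by parts shows that
\[
\sum_{k<K}\frac{H_k-H_{k+1}}{E_k}\le1+\sum_{k=1}^{K-1}H_k\Big(\frac1{E_k}-\frac1{E_{k-1}}\Big)\le1+\frac K{12n\kappa}\le\frac K{6n\kappa}.
\]
Let $b_k$ be the number of trials in iteration $k$. By Lemma~\ref{L:drain},
\[
\frac1K\sum_{k<K}\E\,4^{b_k}\le4+\frac{1000\,n\kappa^2}{6n\kappa}\le171\kappa .
\]
Jensen's inequality bounds the average of $\E\,b_k$ by $\log_4(171\kappa)$, which proves the query count.

For $K=\lceil12n\kappa\ln(12/\epsilon^2)\rceil$ we have $\E\|x^K-x^*\|^2\le2E_K\le\epsilon^2/6$. Abort the run if it exceeds six times the bound on its expected cost. By Markov's inequality the total failure probability is at most $1/6+1/6$.
\end{proof}

\section{Zooming FW Method}\label{S:ZFW}

DFW pays one factor $\kappa$ for the number of drains and another for each drain. We now return to a linear dependence on $\kappa$ while staying polynomially below $n^2$.

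\subsection{Active Sets without Multipliers}

Suppose that $S[\ell]$ misses a much better point. We would like to know which lower bounds are responsible. A $\delta$-optimal $y$ does not tell us, because a binding constraint with multiplier $\nu$ can have a slack of order $\delta/\nu$ at $y$. The remedy is to halve the ball about $y$ and solve again. At equal cost the error drops by a factor four, while the advantage of the better point drops by only a factor two.

\begin{algorithm}[H]\small
\caption{$\mathrm{Zoom}(\ell,\delta,R)$}\label{A:zoom}
\begin{algorithmic}[1]
\REQUIRE lower bounds $\ell$, tolerance $\delta>0$, range $R\ge2\tau$, where $\tau:=\sqrt{2\delta/n}$.
\STATE $q\gets\lceil\log_2(R/\tau)\rceil$, \ $\ell^0\gets\ell$.
\STATE For $s=0,\dots,q$: \ $y^s\gets\FW(\ell^s,4^{-s}\delta)$, \ $\ell^{s+1}\gets(\ell^s+y^s)/2$.
\ENSURE $y:=y^0$ and $U:=\{j\mid 2^q(y^q_j-\ell^q_j)<\tau\}$.
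\end{algorithmic}
\end{algorithm}

The constraints in $U$ are nearly tight at $y$, and all the others can be relaxed almost for free.

\begin{lemma}\label{L:zoom}
If $\ell$ has mass $m$, Alg.~\ref{A:zoom} makes $(q+1)\lceil4\kappa m^2/\delta\rceil$ queries. Its output satisfies:
\begin{enumerate}
\item[(1)] $\|(y-\ell)_U\|\le4q\sqrt{2\delta}$;
\item[(2)] $f(y)\le f(z)+4\delta$ for every $z\in S_n$ with $z_U\ge\ell_U$ and $z\ge\ell-R\one$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mass of $\ell^s$ is $2^{-s}m$, so all calls of Alg.~\ref{A:FW} have the same cost. Note that $y^s\in S[\ell^{s+1}]\subseteq S[\ell^s]$. In particular $V_s:=V(\ell^s)$ is nondecreasing.

(1) On $S[\ell^{s+1}]$, the points $y^s$ and $y^{s+1}$ are optimal up to $4^{-s}\delta$ and $4^{-s-1}\delta$ respectively. By \eqref{growth}, $\|y^{s+1}-y^s\|\le\frac32\,2^{-s}\sqrt{2\delta}$. The rescaled slacks $p^s:=2^s(y^s-\ell^s)$ satisfy $p^{s+1}-p^s=2^{s+1}(y^{s+1}-y^s)$. Thus $\|p^q-p^0\|\le3q\sqrt{2\delta}$. Since $p^0=y-\ell$ and $\|p^q_U\|\le\tau\sqrt n=\sqrt{2\delta}$, the claim follows.

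(2) Define points of $S_n$ by $z^0=z$ and $z^{s+1}=(z^s+y^s)/2$. Then $2^s(z^s-\ell^s)=z-\ell$. Put $A_s:=2^s(V_s-f(z^s))$. By convexity and \eqref{fw},
\[
V_{s+1}-f(z^{s+1})\ge V_s-\tfrac12\big(f(z^s)+V_s+4^{-s}\delta\big).
\]
This reads $A_{s+1}\ge A_s-2^{-s}\delta$, and so $A_0\le A_q+2\delta$.

Now let $w=(Ry^q+\tau z^q)/(R+\tau)$. Then
\[
2^q(R+\tau)(w-\ell^q)=Rp^q+\tau(z-\ell)\ge0 .
\]
Indeed, on $U$ both terms are nonnegative, and off $U$ they are at least $R\tau$ and $-R\tau$. Hence $w\in S[\ell^q]$, and convexity gives
\[
(R+\tau)V_q\le R(V_q+4^{-q}\delta)+\tau f(z^q).
\]
That is, $A_q\le2^{-q}(R/\tau)\delta\le\delta$. Therefore $f(y)\le V_0+\delta=f(z)+A_0+\delta\le f(z)+4\delta$.
\end{proof}

\subsection{ZFW: Zooming Frank-Wolfe Method}

\begin{algorithm}[H]\small
\caption{Zooming Frank-Wolfe Method: ZFW}\label{A:ZFW}
\begin{algorithmic}[1]
\STATE $x\gets\FW(0,1/2)$, \ $R\gets1$, \ $k\gets\lceil n^{1/3}\rceil$.
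\FOR{each phase}
\STATE $\bar x\gets x$, \ $d\gets(R/\sqrt n)\one$, \ $\delta\gets R^2/(128k)$.
\FOR{$2k$ rounds}
\STATE $\ell\gets\big(x-d-\frac1k(x-\bar x)_+\big)_+$, \ $(y,U)\gets\mathrm{Zoom}(\ell,\delta,R)$.
\STATE Double $d_j$ for every $j\in A:=\{j\in U\mid\ell_j>0\}$. Set $x\gets y$.
\ENDFOR
\STATE $R\gets R/\sqrt2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:ZFW}
After $p$ phases of Alg.~\ref{A:ZFW} we have $h(x)\le2^{-p-1}$. Each phase makes $O(n^{5/3}\kappa\log^3n)$ queries. Consequently,
\[
Q(n,\kappa,\epsilon)=O\big(n^{5/3}\kappa\log^3n\,\log(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Consider a phase that starts with $h(\bar x)\le R^2/2$, as the first one does. Then $\Delta:=(\bar x-x^*)_+$ has $\|\Delta\|\le R$. In every call of Alg.~\ref{A:zoom}, $q=\lceil\log_2(8\sqrt{kn})\rceil\ge4$. Since $x\in S[\ell]$, a round increases $h$ by at most $\delta$. Hence, throughout the phase, $h(x)\le R^2$, $\|x-x^*\|\le2R$ and $\|x-\bar x\|\le3R$.

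We first bound the error. Call a round \emph{blocked} if some $j\in A$ has $d_j<\Delta_j/k$ before the doubling. Let $a_j=\Delta_j\sqrt n/(kR)$. Coordinate $j$ blocks no round if $a_j\le1$, and at most $\lceil\log_2a_j\rceil\le a_j^2$ rounds otherwise. So at most $\sum_ja_j^2\le n/k^2\le k$ rounds are blocked.

In an unblocked round let $z=x+(x^*-x)/k\in S_n$. For $j\in A$,
\[
x_j-z_j\le\frac{(x_j-\bar x_j)_++\Delta_j}{k}\le\frac{(x_j-\bar x_j)_+}{k}+d_j=x_j-\ell_j .
\]
For $j\in U\setminus A$ we have $z_j\ge0=\ell_j$. Also $z\ge x-R\one\ge\ell-R\one$, because $k\ge2$. Lemma~\ref{L:zoom}(2) and convexity give $h(y)\le(1-1/k)h(x)+4\delta$. At least $k$ rounds are unblocked, so the phase ends with
\[
h(x)\le\frac{R^2}{2e}+8k\delta\le\frac{R^2}4 .
\]
The first assertion follows by induction.

We now bound the masses. Applying \eqref{growth} to $x$ and to $y$ gives
\[
\|x-y\|^2\le4\big(f(x)-f(y)\big)+8\delta .
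\]
Over the phase these terms sum to at most $2R^2+16k\delta\le3R^2$. For $j\in A$ we have $d_j\le x_j-\ell_j$. Lemma~\ref{L:zoom}(1) then yields
\[
\|d_A\|^2\le2\|x-y\|^2+64q^2\delta ,
\]
and these terms sum to at most $6R^2+q^2R^2\le2q^2R^2$. A round adds $3\|d_A\|^2$ to $\|d\|^2$, so $\|d\|\le3qR$ at all times. Every ball in the phase therefore has mass
\[
m=\sum_j(x_j-\ell_j)\le\sqrt n\,\big(\|d\|+3R/k\big)\le4qR\sqrt n .
\]
By Lemma~\ref{L:zoom}, the phase makes at most $2k(q+1)\lceil2^{13}\kappa q^2nk\rceil$ queries. Finally, $\lceil2\log_2(1/\epsilon)\rceil$ phases give $\|x-x^*\|\le\epsilon$.
\end{proof}

\begin{remark}(Overhead)
Both methods keep a constant number of vectors and do $O(n)$ arithmetic per query. Neither assumes anything about the position of $x^*$, and both tolerate arbitrary tie-breaking in \eqref{oracle}.
\end{remark}

\section{Lower Bounds}\label{S:low}

\subsection{Dependence on the Dimension}

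\begin{theorem}\label{T:dim}
There are absolute constants $c>0$ and $n_0$ such that
\[
Q(n,\kappa,\epsilon)\ge c\,n\log(1/\epsilon)\qquad\mbox{for all } n\ge n_0,\ \kappa\ge2,\ \epsilon\le1/n .
\]
\end{theorem}

Together with Theorem~\ref{T:DFW}, this determines $Q$ up to a constant factor for each fixed $\kappa\ge2$. An index could carry $\log_2n$ bits. The proof in Appendix~\ref{App:dim} builds functions on which it carries only a constant number on average.

\subsection{Dependence on the Condition Number}

With full gradients, $O(n\log(\kappa/\epsilon))$ queries suffice. One might hope to recover gradient directions from the places where $i(x)$ changes, and so obtain a bound polynomial in $n$ and $\log(\kappa/\epsilon)$. This is impossible.

\begin{theorem}\label{T:cond}
There is an absolute constant $c>0$ such that, for every sufficiently large $\kappa$, some $n\le\log^8\kappa$ satisfies $Q(n,\kappa,1/\kappa)\ge\kappa^c$.
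\end{theorem}

The function in Appendix~\ref{App:cond} has $N$ levels of variables, and each level takes $N$ steps to solve. The gradient of a level is hidden behind that of the level below until the latter is solved. Moreover, every step on one level replaces all lower levels by fresh problems. This forces $N^N$ queries, while the condition number is only $N^{O(N)}$.

\section{Conclusion}\label{S:con}

The FW vertex alone is enough for linear convergence with a number of queries linear in the dimension. For a fixed condition number this is optimal, and it matches the order of the known iteration bounds for methods that also see away vertices. Unlike full gradients, however, FW vertices force a polynomial dependence on $\kappa$ even in very low dimension.

We have not determined the joint dependence on $n$ and $\kappa$. We do not know whether $O(n\kappa\log(1/\epsilon))$ queries suffice, and the exponent in Theorem~\ref{T:cond} is small and far from our upper bounds. The constants in the two methods were not optimized, and we have not tested the methods numerically.

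\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{T:dim}}\label{App:dim}

\subsection{The Instance}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\eta\le1/10$ be a small absolute constant, $r_k=(\eta/10)^k/\sqrt n$, and $K$ the largest integer with $r_K>\epsilon$. Since $\epsilon\le1/n$ and $n$ is large, $K=\Omega(\log(1/\epsilon))$.

Draw independent uniform vectors $\sigma^k\in\{\pm1\}^n$, and let $\bar\sigma^k$ be the mean of the entries of $\sigma^k$. Set
\[
u^k=\frac{\sigma^k-\bar\sigma^k\one}{\sqrt n},\qquad c^0=\frac{\one}{n},\qquad c^{k+1}=c^k+\eta r_ku^k .
\]
Let $B_k$ be the open Euclidean ball with center $c^k$ and radius $r_k$. As $\|u^k\|\le1$, the ball $B_{k+1}$ lies within distance $r_k/4$ of $c^k$. Define
\[
f(x)=\tfrac12\|x-c^0\|^2-\sum_{k<K}\eta r_k\,\langle u^k,x-c^k\rangle\,\chi\big(\|x-c^k\|/r_k\big).
\]
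The Hessian of the $k$th summand has norm $O(\eta)$ and vanishes outside the shell $r_k/2\le\|x-c^k\|\le r_k$. These shells are disjoint. For small $\eta$, the function $\frac32f$ thus satisfies \eqref{sc} with $\kappa=2$. We have $\nabla f(c^K)=0$, and $c^K\in S_n$ because $\|u^k\|_\infty\le2/\sqrt n$. So $x^*=c^K$, and a successful output lies in $B_K$.

Outside $B_k$ the gradient depends only on $\sigma^0,\dots,\sigma^{k-1}$. On $B_k\setminus B_{k+1}$ it has the form $\alpha(x-c^k)-\beta u^k$, with scalars $\beta$ and $\alpha=1-O(\eta)>0$. Sort the coordinates by increasing $x_j-c_j^k$, breaking ties by index. Since $u^k_j$ takes one value on each sign class of $\sigma^k$, on $B_k\setminus B_{k+1}$
\begin{equation}\label{two}
i(x)\mbox{ is the first $j$ with $\sigma^k_j=1$ or the first $j$ with $\sigma^k_j=-1$.}
\end{equation}

Next, for given $c^k$, a fixed point lies in $B_{k+1}$ for at most $3\cdot2^{n/4}$ values of $\sigma^k$. To see this, take two such values $\sigma,\sigma'$. The corresponding vectors satisfy $\|u-u'\|<1/5$, so the entries of $\sigma-\sigma'\in\{0,\pm2\}^n$ have variance below $1/25$. All but $n/25$ of them are then equal. Hence $\sigma'$ is within Hamming distance $n/25$ of $\sigma$, $\one$ or $-\one$. Each of these Hamming balls has at most $2^{n/4}$ elements, since the binary entropy of $1/25$ is below $1/4$.

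\subsection{Counting Queries}

By averaging over its random seed, we may assume that the method is deterministic and succeeds with probability at least $2/3$ over the instance. Treat its output as a last query. Let $\tau_k$ be the number of the first query in $B_k$, and let $T=\lfloor n/100\rfloor$. Call stage $k$ \emph{short} if $\tau_k<\infty$ and $\tau_{k+1}<\tau_k+T$.

Condition on $\sigma^0,\dots,\sigma^{k-1}$. This fixes $\tau_k$ and the queries up to that time. Suppose $\tau_k<\infty$. For each string of $T$ advice bits, simulate $T$ queries from time $\tau_k$ as follows.
\begin{itemize}
\item A query outside $B_k$ is answered truthfully.
\item For a query in $B_k$, inspect the entries of $\sigma^k$ in sorted order until both signs have appeared or none is left. Answer with the candidate in \eqref{two} chosen by the next advice bit.
\end{itemize}
Until it enters $B_{k+1}$, the true run agrees with one of these $2^T$ simulations.

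Fix one simulation. At most $T$ newly inspected entries stand first in their scan. Every other new entry ends its scan with probability $1/2$, and there are at most $T$ scans. Inspecting more than $n/2$ entries thus requires at most $T$ heads in $\lceil0.49n\rceil$ fair tosses. By Hoeffding's inequality this has probability at most $e^{-n/5}$. As long as at most $n/2$ entries have been inspected, the next query lies in $B_{k+1}$ with conditional probability at most $3\cdot2^{n/4-n/2}$. For large $n$, stage $k$ is therefore short with probability at most
\[
2^T\big(e^{-n/5}+3T\,2^{-n/4}\big)\le1/10 .
\]
By Markov's inequality, with probability at least $4/5$ at most $K/2$ stages are short. This event meets the event of success. On their intersection $1+KT/2\le\tau_K<\infty$, so the budget is at least $KT/2$. \qed

\section{Proof of Theorem~\ref{T:cond}}\label{App:cond}

Let $N$ be large, $s=N^7$, $n=Ns+1$ and $\gamma=1/(100N^2)$. We write $\poly$ for any quantity bounded by a fixed power of $N$. These powers do not depend on the scale $M=N^C$, whose absolute constant $C$ is chosen large enough to dominate all of them.

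\subsection{One Block}

Let $a_1,\dots,a_N\in\R^s$ have fixed disjoint supports of size $N^6$, on which their entries are independent and uniform in $\{\pm N^{-3}\}$. These vectors are orthonormal. Put $t_j(v)=\langle a_j,v\rangle/\gamma$, $t_0\equiv1$, and
\[
\varphi_0(v)=\Big(\max_{j\in[N]}\big(1-j\gamma-\langle a_j,v\rangle\big)-\tfrac14\|v\|^2\Big)_+ .
\]
This function is $4$-Lipschitz and vanishes for $\|v\|\ge5$, and $\varphi_0+\frac14\|\cdot\|^2$ is convex. Let $\varphi(v)$ be the mean of $\varphi_0$ over the ball of radius $\gamma/10$ around $v$. Then $\varphi$ vanishes for $\|v\|\ge5.1$, $|\varphi-\varphi_0|\le0.4\gamma$, and $\varphi+\frac14\|\cdot\|^2$ is convex. Furthermore $|\varphi|$, $\|\nabla\varphi\|$ and the Lipschitz constant of $\nabla\varphi$ are $\poly$.

Call $a_j$ \emph{quiet} at $v$ if $\|v\|>6$ or $|t_j(v)|\le1/10$. For fixed $v$, Hoeffding's inequality shows that this fails with probability at most $2e^{-c_0N^2}$, with $c_0>0$ absolute.

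\begin{lemma}\label{L:block}
(1) If $a_N$ is quiet at $v$, then $\|v+\nabla\varphi(v)\|\ge1/(10N)$.

(2) If $j\ge2$, $t_{j-1}(v)\le1/2$ and $a_j,\dots,a_N$ are quiet at $v$, then near $v$ the function $\varphi$ equals the one built from $a_1,\dots,a_{j-1}$ alone.
\end{lemma}
\begin{proof}
Both claims are clear for $\|v\|>6$, so let $\|v\|\le6$.

(1) The function $\psi=\frac12\|\cdot\|^2+\varphi$ is convex. The $N$th affine piece gives $\psi(v)\ge1-N\gamma-0.5\gamma$. At $\bar v=\frac1N\sum_ja_j$ we have $\psi(\bar v)\le1-\frac3{4N}+0.4\gamma$. Thus $\psi(v)-\psi(\bar v)\ge0.7/N$, while $\|v-\bar v\|\le7$.

(2) Within distance $\gamma/8$ of $v$, piece $j-1$ exceeds each later piece by at least $\gamma(1-\frac12-\frac1{10}-\frac14)>0$.
\end{proof}

Fix a $C^\infty$ function $\Psi:\R\to[0,1]$ that is zero exactly on $(-\infty,0]$ and one exactly on $[1,\infty)$. For $0\le k<N$ let $\Psi_k(t)=\Psi(5Nt-N-k)$. Then $\Psi_k(t)=0$ for $t\le0.2$, $\Psi_k(t)=1$ for $t\ge0.4$, and
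\begin{equation}\label{stage}
\Psi_k(t)>0\quad\Longrightarrow\quad\Psi_{k'}(t)=1\ \mbox{ for all }k'<k .
\end{equation}
For $1\le k<N$ and $j\in[N]$ define the \emph{gate}
\[
\omega_{k,j}(v)=\Psi_k(6-\|v\|)\,\Psi_k\big(t_{j-1}(v)\big)\prod_{i\ge j}\big(1-\Psi_0(t_i(v))\big).
\]
Its first two derivatives are $\poly$, and they vanish wherever the gate does. By \eqref{stage}, for given $k$ and $v$ at most one $j$ has $\omega_{k,j}(v)\ne0$.

\subsection{The Tree of Blocks}

A \emph{node} of level $k\in[N]$ is a word $\alpha=(j_N,\dots,j_{k+1})$ over $[N]$. The root is the empty word, of level $N$. For $m\ge k$, let $\alpha_m$ be the prefix of $\alpha$ of level $m$. Give every node an independent block, marked by a superscript. For $y=(y_1,\dots,y_N)\in(\R^s)^N$, put $v_k=y_k/M^k$ and define
\[
W_\alpha(y)=\prod_{m=k+1}^N\omega^{\alpha_m}_{k,j_m}(v_m),\qquad
F(y)=\tfrac12\|y\|^2+\sum_{k=1}^N\ \sum_{\alpha\text{ of level }k}M^{2k}\,W_\alpha(y)\,\varphi^\alpha(v_k).
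\]
At any point, at most one $W_\alpha$ per level is nonzero. Differentiating gives
\begin{equation}\label{grad}
\nabla_kF=M^k\Big(v_k+\sum_{\alpha\text{ of level }k}W_\alpha\nabla\varphi^\alpha(v_k)+\xi_k\Big),\qquad\|\xi_k\|\le\poly/M^2,
\end{equation}
where $\xi_k$ comes from the gates of lower levels.

The gradient of $F$ is Lipschitz, so its Hessian exists almost everywhere. The terms in which no gate is differentiated form a block diagonal matrix with eigenvalues in $[1/2,\poly]$. The other terms have total norm at most $\poly/M$. Hence $F$ is $\frac14$-strongly convex and $\poly$-smooth. By \eqref{grad}, its minimizer satisfies $\|y_k^*\|\le\poly\cdot M^k$.

To pass to the simplex, let $H_k\subset\R^n$ be the space of vectors that have sum zero and are supported on the first $ks+1$ coordinates. Let the rows of $P_k\in\R^{s\times n}$ be an orthonormal basis of $H_k\cap H_{k-1}^\perp$. Set
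\[
f(x)=F(y(x)),\qquad y_k(x)=M^{3N+1-2k}P_kx .
\]
On $S_n$ the condition number of $f$ is at most $\kappa_N:=M^{4N}$. The point $\one/n+\sum_kM^{2k-3N-1}P_k^\top y_k^*$ is within $\poly/M\le1/n$ of $\one/n$. It thus lies in $S_n$ and equals $x^*$.

\subsection{One Vector per Query}

Name the vector $a_j^\alpha$ by the word $\alpha j$, and list these words in depth-first post-order. Thus $\alpha j$ comes after all its extensions, and before $\alpha(j+1)$ and its extensions. The list has length $T\in[N^N,2N^N]$ and ends with the $N$th vector of the root. A vector of a node of level $k$ is called quiet at $x$ if it is quiet at $v_k(x)$.

\begin{lemma}\label{L:hide}
Fix $x$ and a word $\sigma$ in the list. Suppose that two instances have the same vectors up to and including $\sigma$. Suppose also that, in both, $\sigma$ and all later vectors are quiet at $x$. Then $i(x)$ is the same in both.
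\end{lemma}
\begin{proof}
Write $\sigma=(j_N,\dots,j_k)$, and let $\alpha_k,\dots,\alpha_N$ be its proper prefixes. The vectors $a_i^{\alpha_m}$ with $i\ge j_m$ are quiet. Every other node either has all its vectors before $\sigma$, or begins with some $\alpha_mi$ with $i>j_m$. In the latter case its weight $W$ vanishes near $y(x)$, because $a^{\alpha_m}_{i-1}$ is quiet.

In the remaining weights, vectors after $\sigma$ occur only in factors $1-\Psi_0(t_i)$. Near $y(x)$, each such factor equals one or belongs to a vanishing gate. So all weights agree near $y(x)$ in the two instances. The function $\varphi^{\alpha_k}$ also agrees near $v_k$. This is clear if $j_k=N$ or $\|v_k\|>6$, and otherwise it is Lemma~\ref{L:block}(2) with $j=j_k+1$.

Only the summands of the nodes $\alpha_m$ with $m>k$ are left. Call such a level $m$ \emph{exposed} if
\[
W_{\alpha_m}(y)>0,\qquad\|v_m\|\le5.5,\qquad t^{\alpha_m}_{j_m-1}(v_m)>1/2 .
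\]
These conditions are the same in both instances. If one of them fails, the summand of $\alpha_m$ has the same gradient in both. For the first two conditions that gradient is zero, and for the third we use Lemma~\ref{L:block}(2). If no level is exposed, the gradients of $f$ coincide and we are done.

Otherwise let $m$ be the lowest exposed level. Write $\nabla f(x)=g'+g''$, where
\[
g'=\sum_{l<m}M^{3N+1-2l}P_l^\top\nabla_lF,\qquad g''=\sum_{l\ge m}M^{3N+1-2l}P_l^\top\nabla_lF .
\]
Summands of level at least $m$ do not involve $y_1,\dots,y_{m-1}$. Hence $g'$ is the same in both instances.

Exposure, quietness and \eqref{stage} imply that $W_{\alpha_{m-1}}(y)=1$ and that $\|v_l\|\le6$ for all $l\ge m$. The $N$th vector of $\alpha_{m-1}$ is quiet. By \eqref{grad} and Lemma~\ref{L:block}(1), we obtain $\|\nabla_{m-1}F\|\ge M^{m-1}/(20N)$, and $\|\nabla_lF\|\le\poly\cdot M^l$ for $l\ge m$. The row spaces of the $P_l$ are orthogonal, so in both instances
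\[
\|g''\|\le\frac{\poly}{M}\,\|g'\|<\frac{\|g'\|}{4n}.
\]
Since $g'\in H_{m-1}$, it has an entry at most $-\|g'\|/(2n)$ and vanishes beyond the first $(m-1)s+1$ coordinates. The smallest entries of $g'+g''$ therefore lie among those coordinates. On them $g''$ is constant, because $g''\perp H_{m-1}$. So $i(x)$ is the least index minimizing $g'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cond}]
Take a method with budget less than $T$, fix its random seed, and treat its output as a last query. Run it against the following simulated oracle. At the $\tau$th query, apply Lemma~\ref{L:hide} with $\sigma$ the $\tau$th word. Return the common index of all instances that extend the first $\tau$ vectors and meet the quietness condition. Return $1$ if there is no such instance.

In this run the $\tau$th query depends only on the first $\tau-1$ vectors. With probability at least $1-2T^2e^{-c_0N^2}>1/2$, for every $\tau$ all vectors from the $\tau$th onward are quiet at the $\tau$th query. On this event the simulated answers are the true ones, and the last vector of the root is quiet at $\hat x$. Then \eqref{grad} and Lemma~\ref{L:block}(1) give $\|\nabla_NF(y(\hat x))\|\ge M^N/(20N)$. By smoothness of $F$,
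\[
\|\hat x-x^*\|\ge M^{1-3N}\,\|y(\hat x)-y^*\|\ge M^{1-2N}/\poly>1/\kappa_N .
\]
This holds for every seed, so on some instance the method fails with probability above $1/2$. Hence $Q(n,\kappa_N,1/\kappa_N)\ge N^N=\kappa_N^{1/(4C)}$.

Given a large $\kappa$, take the largest $N$ with $\kappa_N\le\kappa$. Then $\kappa\le\kappa_N^2$ and $n=N^8+1\le\log^8\kappa$. Monotonicity of $Q$ in $\kappa$ and $\epsilon$ gives the theorem with $c=1/(8C)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AZ} Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Advances in Neural Information Processing Systems \textbf{31} (2018)

\bibitem{B} Blanchard, M.: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720 (2024)

\bibitem{Cl} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM \textbf{42}(2), 488--499 (1995)

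\bibitem{Dorn} Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)

\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Research Logistics Quarterly \textbf{3}, 95--110 (1956)

\bibitem{G26} Garber, D.: Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243 (2026)

\bibitem{GH} Garber, D., Hazan, E.: A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. SIAM Journal on Optimization \textbf{26}(3), 1493--1528 (2016)

\bibitem{GM} Garber, D., Meshi, O.: Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. arXiv:1605.06492 (2016)

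\bibitem{HWP} Halbey, J., Welzel, K., Pokutta, S.: Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315

\bibitem{J} Jaggi, M.: Revisiting Frank-Wolfe: projection-free sparse convex optimization. In: International Conference on Machine Learning, pp. 427--435 (2013)

\bibitem{JNR} Jamieson, K.G., Nowak, R.D., Recht, B.: Query complexity of derivative-free optimization. arXiv:1209.2434 (2012)

\bibitem{LJ} Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank-Wolfe optimization variants. Advances in Neural Information Processing Systems \textbf{28} (2015)

\bibitem{Lan} Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013)

\bibitem{Nem} Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. Journal of Complexity \textbf{10}(4), 451--463 (1994)

\bibitem{NY} Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

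\bibitem{Nes} Nesterov, Y.: Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM Journal on Optimization \textbf{22}(2), 341--362 (2012)

\bibitem{TL} Tsitsiklis, J.N., Luo, Z.-Q.: Communication complexity of convex optimization. Journal of Complexity \textbf{3}(3), 231--243 (1987)

\bibitem{WQZ} Wang, H., Qi, H., Zhang, L.: Simplex Frank-Wolfe: linear convergence and its numerical efficiency for convex optimization over polytopes. arXiv:2509.24279 (2025)

\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems \textbf{29} (2016)

\end{thebibliography}
\end{document}
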